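# A short proof of $k_n$-nearest neighbor consistency under adaptive sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharjee, Dasgupta and So (2025) showed that the $k_n$-nearest neighbor rule is online consistent when labels are noisy and instances come from an adaptive, uniformly dominated process. Their result has two forms: one for continuous label distributions on separable metric spaces, and one for measurable label distributions on upper doubling spaces. We give short, self-contained proofs of both. A set of nearest neighbors is cut out by two instances, the query and its farthest neighbor. Dividing Hoeffding's exponential supermartingale by the conditional densities of these two instances cancels their dependence on the labels. This one inequality replaces uniform convergence, sandwiching covers, partial coupling, and the separate analysis of ties. In upper doubling spaces, a first-moment bound replaces subsampling and cover trees.

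## 1 Introduction

Let $(\mathcal X,\rho)$ be a separable metric space with a finite Borel measure $\nu$, and let $\eta:\mathcal X\to[0,1]$ be measurable. Write $\mathcal F_n=\sigma(X_1,Y_1,\dots,X_n,Y_n)$. Round $n$ of the *adaptive sampling model* has three steps:

- an instance $X_n$ is drawn from a distribution that may depend on $\mathcal F_{n-1}$,
- the learner announces $\hat Y_n\in\{0,1\}$,
- a label $Y_n$ is drawn, whose law given $\mathcal F_{n-1}$ and $X_n$ is $\mathrm{Ber}(\eta(X_n))$.

The benchmark is the Bayes prediction $Y_n^*=\mathbb 1\{\eta(X_n)\ge 1/2\}$. For a bounded sequence, denote the upper time average by

$$\langle a_n\rangle=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N a_n .$$

This quantity is monotone and subadditive. The learner is *consistent* if

$$\big\langle \mathbb 1\{\hat Y_n\ne Y_n\}-\mathbb 1\{Y_n^*\ne Y_n\}\big\rangle\le 0\qquad\text{a.s.}\tag{1}$$

In round $n$, the *$k_n$-nearest neighbor rule* ranks the indices $i<n$ by the lexicographic order $\prec$ on the pairs $(\rho(X_n,X_i),i)$, so that ties go to the earlier arrival. Let $\mathcal N_n$ be the set of the first $k_n$ indices in this ranking, and define

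$$W_n[a]=\frac1{k_n}\sum_{i\in\mathcal N_n}a_i,\qquad R_n=\max_{i\in\mathcal N_n}\rho(X_n,X_i).$$

For a function $g$ on $\mathcal X$, we write $W_n[g]$ for the case $a_i=g(X_i)$. The rule predicts $\hat Y_n=\mathbb 1\{W_n[Y]\ge1/2\}$. We always have $k_n=o(n)$, and we disregard the finitely many rounds with $k_n\ge n$.

### 1.1 Two sources of error

Let $\xi_i=Y_i-\eta(X_i)$ be the label noise. The error of the vote splits in the usual way:

$$W_n[Y]-\eta(X_n)=\underbrace{W_n[\xi]}_{\text{statistical error}}+\underbrace{W_n[\eta]-\eta(X_n)}_{\text{geometric error}} .$$

Under non-adaptive sampling, one conditions on all the instances and bounds the first term by Hoeffding's inequality. An adaptive sampler breaks this argument, since it can place later instances so that $\mathcal N_n$ favors one label. The second term is easy to control for continuous $\eta$. For measurable $\eta$, one must also show that a rare set of rounds cannot supply many of the neighbors. We handle each of these two difficulties with one lemma.

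### 1.2 Main results

We prove Theorems 2 and 5 of Bhattacharjee, Dasgupta and So (2025), cited below as BDS. Both concern the following class of samplers.

**Definition 1** (Uniform domination). The process $(X_n)_n$ is *uniformly dominated* by $\nu$ at rate $\varepsilon$ if for each $u\in(0,1]$ there is a threshold $\varepsilon^{-1}(u)>0$ such that, for all $n$ and all Borel sets $A$,

$$\nu(A)<\varepsilon^{-1}(u)\quad\Longrightarrow\quad \Pr(X_n\in A\mid\mathcal F_{n-1})\le u .$$

We take $\varepsilon^{-1}$ to be non-decreasing with $\varepsilon^{-1}(u)\le u$. BDS use the same convention in proving their Proposition 16, and Appendix A.2 shows that it can be dropped.

**Theorem 2** (Consistency for continuous $\eta$). *Suppose that $(X_n)_n$ is uniformly dominated at rate $\varepsilon$, that $\eta$ is continuous, and that for some $c>0$,*

$$k_n=\omega\Big(\log\frac1{\varepsilon^{-1}(n^{-(1+c)})}\Big)\qquad\text{and}\qquad k_n=o(n).\tag{2}$$

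*Then the $k_n$-nearest neighbor rule is consistent.*

Distance ties may occur, and $\nu$ may have atoms. The second theorem exchanges the continuity of $\eta$ for an assumption on the space.

**Definition 3** (Upper doubling). The space $(\mathcal X,\rho,\nu)$ is *upper doubling* if there are constants $d$ and $c_0$ such that every ball of radius $r$ has mass at most $c_0r^d$ and is covered by at most $2^d$ balls of radius $r/2$.

**Theorem 4** (Universal consistency). *Suppose that $(\mathcal X,\rho,\nu)$ is upper doubling and that $(X_n)_n$ is uniformly dominated at any rate. Let $(k_n)_n$ be non-decreasing, with*

$$k_n=\omega(\log n),\qquad k_n=o(n),\qquad k_{2n}=O(k_n).$$

*Then the $k_n$-nearest neighbor rule is consistent for every measurable $\eta$.*

These conditions are weaker than the regularity assumed by BDS, which includes $k_n=o(n/\log n)$ and $k_{2n}/k_n\to1$.

### 1.3 Related work

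The closest work is BDS, which contains the only earlier proofs of these theorems that we know of. It builds on the noiseless analysis of Dasgupta and So (2024). The table shows what we replace.

| Task | Argument in BDS | Argument here |
|---|---|---|
| Statistical error | Label-oblivious queries, sandwiching covers, occupancy bounds, uniform concentration, partial coupling, and shell queries for ties (Lemmas 10, 13, 14, 17, B.1, E.2, E.3) | Lemma 8 and Markov's inequality |
| Influence of rare rounds | Random subsampling, Turán's theorem, and cover trees (Lemma 21, Appendices D.3–D.5) | Lemma 12 |

Their tools give some information that ours do not, namely concentration over general classes of sets and a sharper constant in the influence bound. Consistency needs neither. We keep three ingredients of their proof: the covering argument for continuous $\eta$ (their Proposition 18), the truncation of conditional densities, and the Lusin–Tietze approximation (both from their Lemma 20). All three are worked out below.

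The other steps also have antecedents. Chaudhuri and Dasgupta (2014) describe a neighborhood by the sample point on its boundary, in the i.i.d. setting. A union bound over the indices of such defining points is the sample compression argument of Littlestone and Warmuth (1986). Charging a data-dependent choice the logarithm of its density is familiar from pointwise PAC-Bayes bounds (Blanchard and Fleuret, 2007; Catoni, 2007). Lemma 8 applies this charge inside the data stream, in the round when each defining point is drawn. Lemma 12 is a time-averaged form of the domination condition of Stone (1977), which Györfi et al. (2026) study for i.i.d. data in metric spaces. Bounding neighbor distances along arbitrary sequences by covering numbers goes back to Kulkarni and Posner (1995).

## 2 Densities of adaptively sampled data

Uniform domination makes the conditional law of $X_n$ given $\mathcal F_{n-1}$ absolutely continuous with respect to $\nu$. Let $f_n$ be its density; Appendix A.1 has the routine measure theory. Our analysis tracks the *realized density*

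$$D_n=f_n(X_n),$$

which lies in $(0,\infty)$ almost surely. The following variant of the binary search example of BDS shows why this quantity matters. It is not used in the proofs.

**Example 5** (The cost of sorting noise). Let $\eta\equiv1/2$ on $[0,1]$, with Lebesgue measure. Starting from $[0,1]$, draw $X_n$ uniformly from the middle third of the current interval. Then move to the right third if $Y_n=0$, and to the left third otherwise. Every earlier instance to the left of $X_n$ has label $0$, so the noise on these instances sums to about $-n/4$. Meanwhile $\log D_n=n\log3$. The sampler has produced a linear deviation at a linear cost in log-density.

A uniformly dominated sampler can seldom pay such a cost. Since $f_n$ integrates to one, $\nu\{f_n>L\}<1/L$, and hence

$$\Pr(D_n>L\mid\mathcal F_{n-1})\le u\qquad\text{whenever } L\ge 1/\varepsilon^{-1}(u).\tag{3}$$

We pass from conditional expectations to time averages by the strong law for bounded martingale differences. If $(U_n)_n$ is uniformly bounded and adapted to a filtration $(\mathcal G_n)_n$, then

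$$\langle U_n\rangle=\big\langle\mathbb E[U_n\mid\mathcal G_{n-1}]\big\rangle\qquad\text{a.s.}\tag{4}$$

In particular, as observed by Dasgupta and So (2024),

$$\nu(A)<\varepsilon^{-1}(u)\quad\Longrightarrow\quad\big\langle\mathbb 1\{X_n\in A\}\big\rangle\le u\qquad\text{a.s.}\tag{5}$$

The standard plug-in bound reduces consistency to the two errors of Section 1.1.

**Lemma 6** (Plug-in bound). *The rule is consistent if $\langle|W_n[\xi]|\rangle=0$ and $\langle|W_n[\eta]-\eta(X_n)|\rangle=0$ almost surely.*

*Proof.* Given $\mathcal G_{n-1}=\sigma(\mathcal F_{n-1},X_n)$, the $n$th term of (1) has mean

$$|2\eta(X_n)-1|\cdot\mathbb 1\{\hat Y_n\ne Y_n^*\}\le 2\,|W_n[Y]-\eta(X_n)| ,$$

because the two predictions differ only if $1/2$ lies between $W_n[Y]$ and $\eta(X_n)$. Apply (4) and the triangle inequality. $\square$

## 3 Conditional mean estimation from two instances

We only need concentration on sets of the following form.

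**Definition 7** (Anchored query). For $m<n$, the *query anchored at $m$* is the set of indices ranked ahead of $m$ in round $n$:

$$Q_{m,n}=\big\{i<n:\ (\rho(X_n,X_i),i)\prec(\rho(X_n,X_m),m)\big\}.$$

If $X_m$ and $X_n$ were fixed points, then the membership of $i$ would be settled before $Y_i$ is drawn, and the noise on $Q_{m,n}$ would be a martingale sum. Dividing by $D_mD_n$ reduces to this case.

**Lemma 8** (Exponential bound for anchored queries). *For all $m<n$ and $\lambda\in\mathbb R$,*

$$\mathbb E\Bigg[\frac1{D_mD_n}\prod_{i\in Q_{m,n}}e^{\lambda\xi_i-\lambda^2/8}\Bigg]\le\nu(\mathcal X)^2 .$$

*Proof.* For $x,z\in\mathcal X$, let $M_j(x,z)$ be the product of $e^{\lambda\xi_i-\lambda^2/8}$ over those $i\le j$ with $i\ne m$ and $(\rho(x,X_i),i)\prec(\rho(x,z),m)$. Then $M_0=1$ and $M_m=M_{m-1}$, and the product in the lemma is $M_{n-1}(X_n,X_m)$. We use two facts.

(a) Hoeffding's lemma gives $\mathbb E[e^{\lambda\xi_j-\lambda^2/8}\mid\mathcal F_{j-1},X_j]\le1$. So for fixed $x$ and any $\mathcal F_{j-1}$-measurable point $Z$,

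$$\mathbb E[M_j(x,Z)\mid\mathcal F_{j-1}]\le M_{j-1}(x,Z).$$

(b) For a jointly measurable random function $h\ge0$ determined by $\mathcal F_{j-1}$,

$$\mathbb E\Big[\frac{h(X_j)}{D_j}\,\Big|\,\mathcal F_{j-1}\Big]=\int_{\{f_j>0\}}h\,d\nu\le\int h\,d\nu .$$

Integrate out the rounds from last to first, using Tonelli's theorem:

$$\begin{aligned}
\mathbb E\Big[\frac{M_{n-1}(X_n,X_m)}{D_mD_n}\Big]
&\le\int\mathbb E\Big[\frac{M_{n-1}(x,X_m)}{D_m}\Big]\,\nu(dx) &&\text{by (b) in round }n,\\
&\le\int\mathbb E\Big[\frac{M_{m-1}(x,X_m)}{D_m}\Big]\,\nu(dx) &&\text{by (a) in rounds }n-1,\dots,m+1,\\
&\le\iint\mathbb E\big[M_{m-1}(x,z)\big]\,\nu(dz)\,\nu(dx) &&\text{by (b) in round }m,\\
&\le\nu(\mathcal X)^2 &&\text{by (a) in rounds }m-1,\dots,1.\qquad\square
\end{aligned}$$

## 4 Consistency when $\eta$ is continuous

Theorem 2 follows from the two propositions of this section, one for each source of error. We give the deduction first.

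*Proof of Theorem 2.* Put $L_n=1/\varepsilon^{-1}(n^{-(1+c)})$. This sequence is non-decreasing, $L_n\ge n$, and $k_n=\omega(\log L_n)$ by (2). Let $I_n=\mathbb 1\{D_n>L_n\}$. By (3) we have $\Pr(I_n=1)\le n^{-(1+c)}$, so almost surely only finitely many $I_n$ are nonzero. Since $k_n\to\infty$, it follows that $I_n+W_n[I]\to0$. Proposition 9 now gives $W_n[\xi]\to0$, and Proposition 11 gives $\langle|W_n[\eta]-\eta(X_n)|\rangle=0$, both almost surely. Apply Lemma 6. $\square$

### 4.1 Convergence of the statistical error

**Proposition 9** (Statistical error). *Let $L_n\ge n$ be a non-decreasing deterministic sequence with $k_n=\omega(\log L_n)$, and let $I_n=\mathbb 1\{D_n>L_n\}$. Then, almost surely,*

$$|W_n[\xi]|\le I_n+W_n[I]+o(1).$$

*Proof.* Fix $t>0$ and take $\lambda=\pm t$. By Markov's inequality, the random variable in Lemma 8 exceeds $n^3$ with probability at most $\nu(\mathcal X)^2n^{-3}$. These probabilities are summable over all pairs $m<n$. By the Borel–Cantelli lemma, almost surely, for all large $n$ and every $m<n$,

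$$\Big|\sum_{i\in Q_{m,n}}\xi_i\Big|\le\frac t8\,|Q_{m,n}|+\frac1t\log\big(n^3D_mD_n\big).\tag{6}$$

If $I_n=1$ or $W_n[I]=1$, the claimed bound holds because $|\xi_i|\le1$. Otherwise, let $m$ be the last-ranked member of $\mathcal N_n$ with $I_m=0$. Then $n^3D_mD_n\le L_n^5$. Moreover, $\mathcal N_n$ consists of $Q_{m,n}$, the index $m$, and some indices $i$ with $I_i=1$. So (6) gives

$$|W_n[\xi]|\le\frac t8+\frac{5\log L_n}{t\,k_n}+\frac1{k_n}+W_n[I].$$

The two middle terms tend to zero. Let $t\downarrow0$ along a sequence. $\square$

### 4.2 Convergence of the geometric error

**Lemma 10** (Counting large radii). *If $S\subset\mathcal X$ has diameter at most $r$, then at most $\max_{n\le N}k_n$ rounds $n\le N$ have both $X_n\in S$ and $R_n>r$.*

*Proof.* After that many visits to $S$, each further visit at a time $n\le N$ has at least $k_n$ earlier instances within distance $r$. $\square$

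**Proposition 11** (Geometric error). *Let $(X_n)_n$ be uniformly dominated and $k_n=o(n)$. If $g:\mathcal X\to[0,1]$ is continuous, then $\langle|W_n[g]-g(X_n)|\rangle=0$ almost surely.*

*Proof.* Fix $t\in(0,1)$. Each point $z$ has a radius $r_z>0$ such that $g$ varies by at most $t$ on the open ball $B(z,3r_z)$. By separability, countably many of the balls $B(z,r_z)$ cover $\mathcal X$. Choose finitely many that miss only a set of mass less than $\varepsilon^{-1}(t)$. By (5), the rounds landing in the missed set have upper density at most $t$.

By Lemma 10, among the rounds $n\le N$ landing in a chosen ball $B(z,r_z)$, all but $o(N)$ have $R_n\le2r_z$. In those rounds every neighbor lies in $B(z,3r_z)$, so $|W_n[g]-g(X_n)|\le t$. Thus $\langle|W_n[g]-g(X_n)|\rangle\le2t$ almost surely. Let $t\downarrow0$ along a sequence. $\square$

## 5 Universal consistency when the space is upper doubling

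It remains to show that rare rounds cast few of the votes. In most rounds, $R_n^d=O(k_n/n)$. A given past instance lies this close to $X_n$ with probability $O(k_n/n)$, and its vote has weight $1/k_n$. So its expected weight is $O(1/n)$, comparable to its weight in a time average. The next lemma makes this precise.

We may assume $d>0$. Otherwise $\mathcal X$ is a single point, and Theorem 2 applies with $\varepsilon^{-1}(u)=\min\{u,\nu(\mathcal X)\}$. Note also that the bound $c_0r^d$ passes to closed balls by taking limits in $r$.

**Lemma 12** (Time-averaged Stone inequality). *Let the space be upper doubling and $(X_n)_n$ be uniformly dominated. Let $(k_n)_n$ be non-decreasing, with $k_n=o(n)$ and $k_{2n}\le bk_n$ for a constant $b$. For each $t\in(0,1)$ there is a constant $C_t$ such that every $(\mathcal F_n)_n$-adapted sequence $a_n\in[0,1]$ satisfies*

$$\langle W_n[a]\rangle\le4t+C_t\langle a_n\rangle\qquad\text{a.s.}$$

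*Proof.* Let $L=1/\varepsilon^{-1}(t)$, and choose a ball $K$ with $\nu(\mathcal X\setminus K)<\varepsilon^{-1}(t)$. Iterating the doubling property gives a constant $A$ such that, for all $r\in(0,1]$, the ball $K$ is covered by at most $Ar^{-d}$ sets of diameter at most $r$. Divide time into blocks $(T,2T]$, where $T$ is a power of two, and define $r_n$ on each block by

$$r_n^d=\frac{A\,k_{2T}}{t\,T}\le\frac{2Ab}{t}\cdot\frac{k_n}{n}.\tag{7}$$

For large $T$ this radius is at most $1$, so $K$ is covered by at most $tT/k_{2T}$ sets of diameter at most $r_n$. By Lemma 10, at most $tT$ rounds of the block have $X_n\in K$ and $R_n>r_n$. Summing over blocks, such rounds have upper density at most $2t$. By (3)–(5), the rounds with $X_n\notin K$ and the rounds with $D_n>L$ each have upper density at most $t$. Therefore, almost surely,

$$\langle W_n[a]\rangle\le4t+\langle U_n\rangle,\qquad\text{where}\quad U_n=W_n[a]\cdot\mathbb 1\{R_n\le r_n,\ D_n\le L\}.$$

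The bound on the mass of balls and (7) give

$$\begin{aligned}
\mathbb E[U_n\mid\mathcal F_{n-1}]
&\le\frac1{k_n}\sum_{i<n}a_i\Pr\big(\rho(X_n,X_i)\le r_n,\ D_n\le L\ \big|\ \mathcal F_{n-1}\big)\\
&\le\frac{Lc_0r_n^d}{k_n}\sum_{i<n}a_i\ \le\ \frac{C_t}{n}\sum_{i<n}a_i,
\end{aligned}$$

with $C_t=2AbLc_0/t$. By (4), $\langle U_n\rangle\le C_t\langle a_n\rangle$ almost surely. $\square$

*Proof of Theorem 4.* We check the two conditions of Lemma 6. All bounds below hold almost surely, and limits in $t$ and $u$ are taken along sequences.

*Statistical error.* Take $L_n=n$ in Proposition 9, so that $I_n=\mathbb 1\{D_n>n\}$. By (3), $\Pr(I_n=1\mid\mathcal F_{n-1})\to0$, and so $\langle I_n\rangle=0$ by (4). Lemma 12 then gives $\langle W_n[I]\rangle\le4t$ for every $t$. Hence

$$\langle|W_n[\xi]|\rangle\le\langle I_n\rangle+\langle W_n[I]\rangle=0.$$

*Geometric error.* Fix $u\in(0,1)$. By Lusin's theorem for finite Borel measures on metric spaces, there is a closed set $F$ with $\nu(\mathcal X\setminus F)<\varepsilon^{-1}(u)$ such that $\eta|_F$ is continuous. By Tietze's theorem, $\eta|_F$ extends to a continuous $g:\mathcal X\to[0,1]$. With $a_n=\mathbb 1\{X_n\notin F\}$,

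$$|W_n[\eta]-\eta(X_n)|\le W_n[a]+|W_n[g]-g(X_n)|+a_n .$$

We have $\langle a_n\rangle\le u$ by (5). So Lemma 12 and Proposition 11 give

$$\big\langle|W_n[\eta]-\eta(X_n)|\big\rangle\le4t+(C_t+1)\,u .$$

The constant $C_t$ does not depend on $u$. Let $u\downarrow0$, and then $t\downarrow0$. $\square$

## A Details on Definition 1

### A.1 Conditional densities

Section 2 uses a jointly measurable density $f_n$, and it applies domination to the random set $\{f_n>L\}$. Both steps are valid even if Definition 1 is only assumed to hold almost surely for each fixed $A$.

Let $H$ be the history before round $n$, let $P$ be its law, and put $\delta=\varepsilon^{-1}(u)$. A finite union $G$ of measurable rectangles has finitely many distinct sections $G_h\subset\mathcal X$. So Definition 1 and Markov's inequality give

$$\Pr\big((H,X_n)\in G\big)\le u+\Pr\big(\nu(G_H)\ge\delta\big)\le u+(P\otimes\nu)(G)/\delta .$$

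By the monotone class theorem, the outer inequality holds for all measurable $G$. Since $u$ is arbitrary, the law of $(H,X_n)$ is absolutely continuous with respect to $P\otimes\nu$. Its Radon–Nikodym derivative, evaluated at $(H,\cdot)$, is $f_n$.

Next, fix a countable algebra that generates the Borel sets. Outside a single null set, $\int_Af_n\,d\nu\le u$ for every $A$ in this algebra with $\nu(A)<\delta$. Approximation in $\nu$-measure extends the bound to all Borel sets with $\nu(A)<\delta$ simultaneously.

### A.2 Removing the convention $\varepsilon^{-1}(u)\le u$

The convention is used only to deduce $k_n=\omega(\log n)$ from (2). Theorem 2 holds without it for every sequence $k_n\to\infty$ satisfying (2). Let $S$ be the countable set of atoms of $\nu$. There are two cases.

Suppose that $p=\Pr(X_j\notin S)>0$ for some $j$. The set $\mathcal X\setminus S$ splits into at most $1+\nu(\mathcal X)/\varepsilon^{-1}(u)$ pieces of mass less than $\varepsilon^{-1}(u)$. Hence $p\le u\,(1+\nu(\mathcal X)/\varepsilon^{-1}(u))$, which forces $\varepsilon^{-1}(u)=O(u)$ as $u\to0$. So (2) still implies $k_n=\omega(\log n)$, and the proof of Theorem 2 applies with $L_n$ replaced by $\max\{n,L_n\}$.

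Otherwise, almost surely every $X_n$ is an atom. By (5), some finite set of atoms receives all rounds except a set of upper density at most $u$. By Lemma 10 with $r=0$, all but $o(N)$ of the visits to these atoms up to time $N$ have $R_n=0$. In such a round, $\mathcal N_n$ consists of the first $k_n$ visits to the atom $X_n$, so the geometric error is zero. The statistical error tends to zero along these rounds, by the martingale strong law applied to the successive labels at each of the finitely many atoms. Let $u\downarrow0$ along a sequence and apply Lemma 6.
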